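# Prior tails and the uniform Bernstein–von Mises theorem in a semiparametric competing risks model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competing risks model of De Blasi and Hjort (2009), the overall hazard has a beta process prior and the cause of failure follows a multinomial logistic regression on time, with coefficient $\theta$. The Bernstein–von Mises theorem is known to hold at each fixed $\theta$, for any positive continuous prior density. We ask whether it holds for the cumulative incidence functions uniformly over all $\theta$, including values at which causes are rare or separated in time. We assume a fixed number of causes, a finite time window, independent censoring and a fixed positive continuous overall hazard. The answer depends on the tails of the prior. Uniformity holds for the Jeffreys prior, and for priors with Lipschitz log-density and tails heavier than exponential. Credible bands then have uniformly correct asymptotic coverage. Uniformity fails for every fixed log-concave prior with full support. Under a normal prior the posterior can stay at a distance of order at least $n^{-1/3}$ from the truth, although the maximum likelihood estimator of the cumulative incidence functions is uniformly asymptotically normal at rate $n^{-1/2}$.

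*MSC:* 62F15, 62G20, 62N02

*Keywords:* Bernstein–von Mises theorem; Competing risks; Honest credible sets; Jeffreys prior; Log-concave prior; Separation

## 1. Introduction

The Bernstein–von Mises (BvM) theorem is the usual reason for reading a credible set as a confidence set. In its standard form it concerns one fixed value of the parameter, and the sample size at which it takes effect may depend on that value. A guarantee on the confidence level requires a version that is uniform in the parameter. Uniformity over compact sets is classical, see Ibragimov and Has'minskii (1981). Much less is known when the parameter space is unbounded and the information degenerates at infinity.

For right-censored data, Kim and Lee (2004) proved the BvM theorem for a class of priors containing the beta process of Hjort (1990). De Blasi and Hjort (2009), DBH henceforth, extended it to a competing risks model in which the cause of failure depends on time through a multinomial logistic regression. Their theorem asks only that the prior density of the coefficient $\theta$ be positive and continuous at the true value. They propose the Jeffreys prior as a default and point out the computational advantage of log-concave priors. Their analysis rests on the overlap of the failure times from different causes, which eventually occurs at any fixed $\theta$. At any fixed sample size, however, overlap is unlikely if one cause is rare enough or gives way to another quickly enough.

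Lack of overlap is the separation problem of logistic regression (Albert and Anderson, 1984). Cauchy and Jeffreys priors are standard remedies, see Gelman et al. (2008), Ghosh et al. (2018) and Kosmidis and Firth (2021). These works deal with prediction, existence of posterior means and finiteness of estimates. The BvM theorems of Miller (2021) and Katsevich (2023) for logistic regression fix the true coefficient or have constants depending on its size. Bochkina and Green (2014) treat a fixed parameter on the boundary of a model. Spokoiny (2022) allows success probabilities near zero or one, and obtains a Gaussian approximation of the posterior by imposing a sufficiently strong normal prior. On the frequentist side, Chardon et al. (2024) bound the risk of the binary logistic maximum likelihood estimator (MLE) in terms of the signal strength, and Chardon et al. (2026) determine the order of the likelihood ratio statistic uniformly over the whole parameter space. To our knowledge, no distributional approximation of the posterior with matching frequentist coverage has been established with that kind of uniformity.

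In this paper we establish one for the cumulative incidence functions (CIFs) in the model of DBH, with the overall hazard and the censoring distribution held fixed. We first show that the MLE of the CIFs is asymptotically normal uniformly in $\theta$. We then show that the posterior has the same approximation under the Jeffreys prior, and under any prior whose log-density is Lipschitz and $o(|\theta|)$ at infinity. Finally, we show that this is false for every fixed log-concave prior with full support. That heavy tails protect against distant parameter values is an old idea (Dawid, 1973), but the requirement here is stricter than in a normal location model, where a Laplace prior already gives a uniform BvM theorem.

The proof makes no quadratic approximation of the log-likelihood. Its main ingredient is a linearization of the CIFs whose error is controlled by a Kullback–Leibler divergence, with constants free of $\theta$. We combine it with integration by parts in the posterior, in the spirit of Woodroofe (1989), along an approximate least favourable direction, as in Castillo and Rousseau (2015). In the present problem that direction is made to vary with the posterior draw.

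## 2. The semiparametric model

Let $T^0$ be the failure time and $D^0\in\{1,\dots,k\}$ its cause, where $k\ge2$ is fixed. We scale time so that the observation window is $[0,1]$. The cumulative overall hazard $A$ is unspecified, and $F$ denotes the corresponding distribution function. Given a failure at time $t$, its cause is $j$ with probability
$$
p_j(t,\theta)=\frac{e^{\lambda_j(t)}}{\sum_{l\le k}e^{\lambda_l(t)}},\qquad \lambda_j(t)=\theta_{j1}+\theta_{j2}t. \tag{1}
$$
Here $\theta_{k1}=\theta_{k2}=0$, so that $\theta\in\mathbb R^d$ with $d=2k-2$. We write $\lambda_j(t)=z_j(t)^{\rm t}\theta$, and $p_\theta$ for the vector of functions (1). The object of inference is the vector $P=(P_1,\dots,P_k)$ of CIFs,
$$
P_j(t)=\int_0^t p_j(s,\theta)\,dF(s), \tag{2}
$$
with norm $\|P\|_\infty=\max_j\sup_{t\le1}|P_j(t)|$.

As $\theta$ leaves compact sets, some causes may become rare and the transitions between others may become abrupt. These effects can occur together and on different scales. The coefficient $\theta$ is then poorly determined, but (2) remains meaningful.

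The paper continues as follows. Section 3 treats likelihood estimation and Section 4 describes the priors. Section 5 states the uniform BvM theorem and the converse results. All proofs are in Section 6, and Section 7 contains some final remarks.

## 3. Uniform asymptotics for likelihood estimation

The data are i.i.d. pairs $(T_i,D_i)$, $i\le n$, where $T_i=\min(T_i^0,C_i,1)$ and $D_i=0$ for a censored observation. We assume the following throughout.

(A) The censoring time $C$ is independent of $(T^0,D^0)$, has a fixed distribution, and satisfies $\Pr\{C\ge1\}>0$.

(B) The true overall hazard rate is fixed, continuous and positive on $[0,1]$.

No condition is placed on the true $\theta$. We write $F_{\rm tr}$ for the true $F$, and $P^\theta$ for (2) evaluated at $(F_{\rm tr},\theta)$.

Let $H_n=n^{-1}\sum_{i:D_i\ne0}\delta_{T_i}$. Its expectation $H$ has a density that is bounded and bounded away from zero on $[0,1]$. Let $\widehat F_n$ be the Kaplan–Meier estimator. Then
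$$
\sqrt n(\widehat F_n-F_{\rm tr})\to_d B, \tag{3}
$$
where $B$ is a continuous centered Gaussian process with $\operatorname{var}B(1)>0$, see Andersen et al. (1993, Section IV.3). The law of $\mathcal T=(T_i,I\{D_i\neq0\})_{i\le n}$ does not depend on $\theta$. Given $\mathcal T$, the observed causes are independent with probabilities (1).

The conditional log-likelihood is $\ell_n(\theta)=\sum_{i:D_i\ne0}\log p_{D_i}(T_i,\theta)$. It has no maximizer under separation. We therefore maximize the likelihood over the closure of the set of arrays $\{p_j(T_i,\theta):j\le k,\ D_i\ne0\}$, as is customary for exponential families (Barndorff-Nielsen, 1978). The maximizer $\widehat p$ exists and is unique, see Section 6.1. Put
$$
\widehat P_j(t)=\int_0^t\widehat p_j\,d\widehat F_n .
$$
This is the estimator of DBH whenever the MLE of $\theta$ exists.

The information matrix is
$$
\Sigma(\theta)=\sum_{j<l}\int p_jp_l\,(z_j-z_l)^{\otimes2}\,dH .
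$$
For $\upsilon\sim{\rm N}(0,\Sigma(\theta)^{-1})$ independent of $B$, define the Gaussian process $Z_\theta$ by
$$
Z_{\theta,j}(t)=\int_0^tp_j(s,\theta)\,dB(s)+\int_0^t\upsilon^{\rm t}\nabla_\theta p_j(s,\theta)\,dF_{\rm tr}(s). \tag{4}
$$
Let $d_{\rm BL}$ be the bounded Lipschitz distance between laws for the norm $\|\cdot\|_\infty$, with the measurability conventions of van der Vaart and Wellner (1996).

**Theorem 1.** *Under* (A) *and* (B),
$$
\sup_{\theta\in\mathbb R^d}d_{\rm BL}\Big(\mathcal L_\theta\{\sqrt n(\widehat P-P^\theta)\},\ \mathcal L\{Z_\theta\}\Big)\to0 .
$$

## 4. Bayesian inference

As in DBH, $A$ is given a beta process prior, subject to the following condition.

(C) The prior mean $A_0$ has a bounded positive density on $(0,1)$, and the concentration function is bounded and bounded away from zero on $[0,1]$.

The likelihood factorizes, so that $A$ and $\theta$ are independent in the posterior. The posterior of $A$ depends on $\mathcal T$ only. By Kim and Lee (2004, Theorem 2 and its corollary), see also Theorem 2 of DBH, conditions (A)–(C) imply
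$$
\sqrt n(F-\widehat F_n)\mid{\rm data}\to_d B\quad\text{in probability}. \tag{5}
$$

The posterior density of $\theta$ is proportional to $e^{\ell_n(\theta)}\pi(\theta)$. Our positive result concerns two kinds of prior.

(P1) $\pi$ is the Jeffreys prior, equation (14) of DBH:
$$
\pi(\theta)\propto\Big\{\det\sum_{i:D_i\ne0}\sum_{j<l}p_j(T_i,\theta)p_l(T_i,\theta)\,[z_j(T_i)-z_l(T_i)]^{\otimes2}\Big\}^{1/2}.
$$

(P2) $\pi$ is a fixed density, $\log\pi$ is Lipschitz, and $\log\pi(\theta)/|\theta|\to0$ as $|\theta|\to\infty$.

The prior (P1) depends on the failure times. It is defined once two distinct failure times have been observed, and its definition is immaterial otherwise. Condition (P2) covers Cauchy and Student priors, in both product and multivariate form.

Our negative result concerns fixed positive densities that satisfy one of the following.

(P3) For some $\gamma\ge1$ and $c_1,c_2>0$, $\ \log\pi(\theta/2)-\log\pi(\theta)\ge c_1|\theta|^\gamma-c_2$ for all $\theta$.

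(P4) $\log\pi$ is Lipschitz and $\limsup_{|\theta|\to\infty}\log\pi(\theta)/|\theta|<0$. In this case we set $\gamma=1$.

Nonsingular normal priors satisfy (P3) with $\gamma=2$. Every positive log-concave density satisfies it with $\gamma=1$. Indeed, $U=-\log\pi$ then grows at least linearly, and convexity gives $U(\theta)-U(\theta/2)\ge\{U(\theta)-U(0)\}/2$.

## 5. Uniform BvM theorem

**Theorem 2.** *Assume* (A)–(C), *and let $\pi$ satisfy* (P1) *or* (P2). *Then*
$$
\sup_{\theta\in\mathbb R^d}{\rm E}_\theta\,d_{\rm BL}\Big(\mathcal L\{\sqrt n(P-\widehat P)\mid{\rm data}\},\ \mathcal L\{Z_\theta\}\Big)\to0 . \tag{6}
$$

Together with Theorem 1, this yields coverage statements for which the required sample size does not depend on $\theta$.

**Corollary 1.** *Under the hypotheses of Theorem 2, let $0<\beta<1$ and let $\widehat\rho_n$ be the posterior $\beta$-quantile of $\|P-\widehat P\|_\infty$. Then*
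$$
\sup_{\theta\in\mathbb R^d}\big|\Pr\nolimits_\theta\{\|P^\theta-\widehat P\|_\infty\le\widehat\rho_n\}-\beta\big|\to0 .
$$
*Moreover, let $\Psi(P)$ be a fixed finite linear combination of values $P_j(t)$, with posterior $\beta$-quantile $\widehat\psi_n$. For each $\delta>0$, $\Pr_\theta\{\Psi(P^\theta)\le\widehat\psi_n\}\to\beta$ uniformly on $\{\theta:\operatorname{var}\Psi(Z_\theta)\ge\delta\}$.*

For the converse, let $I_j=((j-1)/k,j/k]$ and define $\theta_n^\circ$ by
$$
\lambda_{j+1}(t)-\lambda_j(t)=n^2(t-j/k),\qquad j<k .
$$
Under $\theta_n^\circ$, almost every failure in $I_j$ is of type $j$. Consider
$$
\Psi_0(P)=\sum_{j\le k}\int_{I_j}dP_j,\qquad \Gamma(P)=\sum_{j\le k}P_j(1)-\Psi_0(P).
$$
Thus $\Gamma$ is the probability of failing from a cause that is atypical for the time of failure.

**Theorem 3.** *Assume* (A)–(C), *and let $\pi$ satisfy* (P3) *or* (P4). *Under $\theta_n^\circ$, we have $\Gamma(P^{\theta_n^\circ})=O(n^{-2})$, and $\Gamma(\widehat P)=0$ with probability tending to one. However, for some $c>0$,*
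$$
\Pr\{\Gamma(P)\ge c\,n^{-1/(1+\gamma)}\mid{\rm data}\}\to_p1 . \tag{7}
$$
*In particular,* (6) *fails.*

The failure also affects $\Psi_0$, whose asymptotic variance is positive.

**Corollary 2.** *Under the hypotheses of Theorem 3, let $\widehat\psi_n$ be the posterior $\beta$-quantile of $\Psi_0(P)$, where $0<\beta<1$. Then*
$$
\limsup_n\Pr\nolimits_{\theta_n^\circ}\{\Psi_0(P^{\theta_n^\circ})\le\widehat\psi_n\}<\beta ,
$$
*and the limit is zero if $\gamma>1$.*

Theorems 2 and 3 locate the threshold exactly. For $\pi(\theta)\propto\exp\{-(1+|\theta|^2)^{\gamma/2}\}$ with $\gamma>0$, statement (6) holds if and only if $\gamma<1$.

The following heuristic explains why. When the data are separated, a transition of slope $b$ loses about $n/b$ in log-likelihood and biases the CIFs by about $1/b$. The prior charges $b^\gamma$ for it. The two costs balance at $b=n^{1/(1+\gamma)}$, and the resulting bias is $o(n^{-1/2})$ precisely when $\gamma<1$.

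## 6. Proofs of results in Sections 3 and 5

### 6.1. Preliminaries

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $k$, the prior and the distributions in (A) and (B). They never depend on $n$, on $\theta$, or on the quantities $r,\kappa,R$ introduced below.

Call a measure $\nu$ on $[0,1]$ *$r$-regular* if $\nu(J)\asymp|J|$ for all intervals $J\subset[0,1]$ of length $|J|\ge r$. Such a measure has two elementary properties.

(R1) $\int e^{-|t-x|/s}\,d\nu(t)\lesssim s+r$ for all $x\in\mathbb R$ and $s>0$.

(R2) If $u$ is affine and $|J|\ge4r$, then $|u|\ge\frac12\sup_J|u|$ on the first or last quarter of $J$, which has measure $\gtrsim|J|$.

The measure $H$ is $0$-regular. Let $r_n=n^{-3/4}$, and let $\Omega_n$ be the event that $H_n$ is $r_n$-regular. Chernoff's bound, applied to $\lceil3/r_n\rceil$ equal cells, gives $\Pr(\Omega_n)\to1$ for suitable constants. We work on $\Omega_n$, with $n$ large.

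For $f,g:[0,1]\to\mathbb R^k$, put
$$
\langle f,g\rangle=\sum_{j<l}\int p_jp_l\,(f_j-f_l)(g_j-g_l)\,d\nu,\qquad\|f\|^2=\langle f,f\rangle .
$$
This is the integrated covariance of $f$ and $g$ under $p_\theta(t)$. It depends on $\theta$ and $\nu$, which we show as subscripts when needed. We identify $u\in\mathbb R^d$ with the vector of affine functions $u_j=z_j^{\rm t}u$, and define
$$
\sigma^2(f;\theta,\nu)=\sup_{u\in\mathbb R^d}\{2\langle f,u\rangle-\|u\|^2\},\qquad K(q,p)=\int\sum_jq_j\log\frac{q_j}{p_j}\,d\nu .
$$
Let $\mathcal F$ be the class of measurable $f$ with $|f_j(t)|\le1$ for all $j$ and $t$.

The maximizer $\widehat p$ exists by compactness. The closed set of arrays is invariant under the tilting $q_j\mapsto q_je^{su_j}/\sum_lq_le^{su_l}$. Differentiating the log-likelihood at $s=0$ gives
$$
\sum_{i:D_i\ne0}u_{D_i}(T_i)=n\int u\cdot\widehat p\,dH_n,\qquad u\in\mathbb R^d. \tag{8}
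$$
Hence $\ell_n(\theta)=n\int\widehat p\cdot\log p_\theta\,dH_n$. Letting $p_\theta\to\widehat p$ identifies $\sup\ell_n$, and we obtain, with $\nu=H_n$,
$$
\Delta(\theta):=\sup\ell_n-\ell_n(\theta)=nK(\widehat p,p_\theta). \tag{9}
$$
Letting $p_\theta$ tend to any other maximizer in (9) proves uniqueness.

### 6.2. A uniform linearization

For $a\in\mathbb Z^d$, let $Q_a=a+(-1,1)^d$. The first lemma describes where the information about $\theta\in Q_a$ is located in time. For a tree on $\{1,\dots,k\}$, let $[j,l]$ denote the set of edges on the path from $j$ to $l$. Put $\xi=1/(32k)$.

**Lemma 1.** *For each $a$ there is a tree on $\{1,\dots,k\}$ whose edges $e$ carry a number $\varepsilon_e\in(0,1]$, an interval $J_e\subset[0,1]$ of length $s_e>0$ and a point $x_e\in J_e$, with the following properties. Put $\rho_e(t)=1+|t-x_e|/s_e$. For all $\theta\in Q_a$,*
$$
p_jp_l\gtrsim\varepsilon_e\ \text{ on }J_e,\qquad\text{if } e=\{j,l\}\text{ is an edge}, \tag{10}
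$$
$$
p_jp_l\lesssim\prod_{e\in[j,l]}\varepsilon_e\,e^{-8\xi\rho_e}\ \text{ on }[0,1],\qquad\text{for all } j\ne l. \tag{11}
$$

**Proof.** At the parameter value $a$, let $L_j=\max_l\lambda_l-\lambda_j$ and $\delta_j=\min_{[0,1]}L_j$. The functions $L_j$ are convex, and $p_j\asymp e^{-L_j}$ throughout $Q_a$.

Let $j_1,\dots,j_m$, in order of increasing slope, be the causes whose lines form the upper envelope on intervals of positive length in $[0,1]$. Among identical lines we select one. Call these causes dominant, and join $j_s$ to $j_{s+1}$ for $s<m$.

For every other cause $j$ there is a dominant cause $j'$ such that
$$
L_{j'}\le2(L_j-\delta_j). \tag{12}
$$
To see this, suppose first that the slope of $\lambda_j$ is at most that of $\lambda_{j_1}$. Then $L_j\ge L_{j_1}+L_j(0)$, and we take $j'=j_1$. The case of a slope at least that of $\lambda_{j_m}$ is symmetric. In the remaining case, the slope is a convex combination of those of some $j_s$ and $j_{s+1}$, with weights $\mu$ and $1-\mu$. Both $L_{j_s}$ and $L_{j_{s+1}}$ vanish where their lines cross, so $L_j-\delta_j=\mu L_{j_s}+(1-\mu)L_{j_{s+1}}$. We take for $j'$ a cause with weight at least $1/2$.

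Attach $j$ to $j'$ as a leaf. For dominant $j$ put $j'=j$, so that (12) holds for all causes.

For an edge $e=\{j,l\}$, let
$$
\varepsilon_e=e^{-\delta_j-\delta_l},\qquad L_e=L_j+L_l-\delta_j-\delta_l,\qquad J_e=\{t\in[0,1]:L_e(t)\le1\}.
$$
Then (10) holds. The convex function $L_e\ge0$ vanishes at some point $x_e$. For two dominant causes this is their crossing point, and for a leaf $j$ it is a minimizer of $L_j$, by (12). Convexity gives $L_e(t)\ge|t-x_e|/s_e$ outside $J_e$, so $L_e\ge\rho_e-2$ on $[0,1]$.

Now take any $j\ne l$. We claim that
$$
L_e\le4(L_j+L_l-\delta_j-\delta_l)\qquad\text{for all }e\in[j,l]. \tag{13}
$$
For an edge attaching a nondominant cause, this follows directly from (12). Otherwise $e=\{j_s,j_{s+1}\}$, and we may suppose that $j'$ is among $j_1,\dots,j_s$ and $l'$ among $j_{s+1},\dots,j_m$. For $t\ge x_e$ we have $L_{j_{s+1}}\le L_{j_s}\le L_{j'}$, so $L_e\le2L_{j'}$. Similarly $L_e\le2L_{l'}$ for $t\le x_e$. Thus (12) gives (13).

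The path has fewer than $k$ edges, and $\prod_{e\in[j,l]}\varepsilon_e=e^{-\delta_j-\delta_l}$. Summing (13) over the path proves (11). □

The tree supplies coordinates for $\mathbb R^d$. Orient its edges and, for $e=(j,l)$, write
$$
u_j(t)-u_l(t)=u_{e,0}+u_{e,1}(t-x_e)/s_e,\qquad|u|_e=|u_{e,0}|+|u_{e,1}| .
$$
Let $u^{e,0},u^{e,1}$ be the corresponding basis vectors. For an edge $e=(j,l)$ we have $\sup_{J_e}|u_j-u_l|\gtrsim|u|_e$, and for any two causes
$$
|u_j-u_l|\le\sum_{e\in[j,l]}|u|_e\,\rho_e . \tag{14}
$$

Put $m_e=\varepsilon_es_e$. Given $\kappa>0$, call $e$ *heavy* if $m_e\ge\kappa$, and let $V_a$ be the span of the basis vectors of the heavy edges.

**Lemma 2.** *Let $\nu$ be $r$-regular, let $0<\kappa\le1$ with $\kappa\ge4r$, and let $\theta\in Q_a$. For $f\in\mathcal F$, let $h=h^a(\theta)$ be the projection of $f$ on $V_a$ with respect to $\langle\cdot,\cdot\rangle_{\theta,\nu}$. Then:*

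(a) $\|u\|^2\asymp\sum_em_e|u|_e^2$ *for $u\in V_a$.*

(b) $|h|_e\lesssim1$ *for every edge, and the Euclidean norm satisfies $|h|\lesssim1/\kappa$.*

(c) *For every $\theta'\in\mathbb R^d$, with $q=p_{\theta'}$ and $K=K(q,p_\theta)$,*
$$
\Big|\int(f-h)\cdot(q-p_\theta)\,d\nu\Big|\lesssim K+\sqrt{\kappa K}. \tag{15}
$$

(d) $0\le\sigma^2(f;\theta,\nu)-\|h\|^2\lesssim\kappa$.

(e) *The vector field $h^a$ is smooth on $Q_a$, and $|\operatorname{div}h^a|\lesssim1/\kappa$.*

Part (b) is related to the boundedness of weighted least squares projections (Stewart, 1989). The control of third moments by second moments in (c) and (e) is the self-concordance idea of Bach (2010).

**Proof.** By (R1),
$$
\int\varepsilon_ee^{-\xi\rho_e}\,d\nu\lesssim\max(m_e,\kappa). \tag{16}
$$

(a), (b). Consider the normal equations for $h$ in the basis of $V_a$. Only pairs $j,l$ whose path contains $e$ contribute to the row indexed by $u^{e,i}$. By (11), (14) and (16), every entry of that row, including the right-hand side $\langle f,u^{e,i}\rangle$, is $O(m_e)$. The diagonal entries give the upper bound in (a). For the lower bound, retain in $\|u\|^2$ only the heavy edges and their intervals $J_e$, and use (10) and (R2).

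By (a), the determinant of the system is $\gtrsim\prod m_e^2$, the product being over heavy edges. Each numerator in Cramer's rule is $O(\prod m_e^2)$ by the row bounds. Hence $|h|_e\lesssim1$. Since $s_e\ge\kappa$ for heavy edges, $|h|\lesssim1/\kappa$.

(c). We may assume $K>0$. Write $p=p_\theta$, $u=\theta'-\theta$ and $g=f-h$.

*Step 1: the coordinates of $u$ that must be small.* For $e=\{j,l\}$ we have $u_j-u_l=\log(q_j/p_j)-\log(q_l/p_l)$, and (10) gives $p_j,p_l\gtrsim\varepsilon_e$ on $J_e$. Therefore
$$
(\sqrt{q_j}-\sqrt{p_j})^2+(\sqrt{q_l}-\sqrt{p_l})^2\gtrsim\varepsilon_e\min\{1,(u_j-u_l)^2\}\quad\text{on }J_e .
$$
The divergence $K$ dominates the squared Hellinger distance, so (R2) yields $m_e\min(1,|u|_e^2)\lesssim K$ for heavy $e$.

Let $\mathcal E$ be the set of heavy edges with $m_e\ge C_1K$. If the constant $C_1$ is large enough,
$$
|u|_e\le\xi\quad\text{and}\quad m_e|u|_e^2\lesssim K\qquad\text{for }e\in\mathcal E. \tag{17}
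$$
Let $v\in V_a$ have the coordinates of $u$ on $\mathcal E$ and zero coordinates elsewhere. Put $p^s=p_{\theta+sv}$ for $0\le s\le1$.

*Step 2: from $p$ to $p^1$.* Fix $t$, and let $j_0$ be a most probable cause under $p(t)$. Subtract from $g$ and $v$ their $j_0$-th components. This changes neither $p^s$ nor the integrand in (15).

Put $\Lambda_j=\sum_{e\in[j_0,j]}\rho_e$. By (14), (17) and (b), we have $|v_j|\le\xi\Lambda_j$ and $|g_j|\le C_2\Lambda_j$ for a constant $C_2$. As $p_{j_0}\ge1/k$, we also have $p_j^s\le kp_je^{\xi\Lambda_j}$. Hence (11) gives
$$
p_j^s\,e^{6\xi\Lambda_j}\lesssim\prod_{e\in[j_0,j]}\varepsilon_ee^{-\xi\rho_e}. \tag{18}
$$
Every factor on the right is at most one. In particular, $p^s_{j_0}\gtrsim1$ and $\sum_jp^s_j|g_j|\lesssim1$. Since $v_j^2\le\Lambda_j^2\sum_{e\in[j_0,j]\cap\mathcal E}|u|_e^2$, it follows from (16)–(18) that
$$
\int\sum_jp_j^s\,e^{\xi\Lambda_j}v_j^2\,d\nu\lesssim\sum_{e\in\mathcal E}m_e|u|_e^2\lesssim K. \tag{19}
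$$

The function $s\mapsto\int g\cdot p^s\,d\nu$ has derivative $\langle g,v\rangle=0$ at $s=0$. Its second derivative is the integral of ${\rm E}_s[(g-{\rm E}_sg)(v-{\rm E}_sv)^2]$, where ${\rm E}_s$ averages over causes with weights $p^s(t)$. This moment is $O({\rm E}_s[(1+|g|)v^2])$. By (19),
$$
\Big|\int g\cdot(p^1-p)\,d\nu\Big|\lesssim K. \tag{20}
$$

We also need a bound on $K(q,p^1)$. Let $K_t$ denote the integrand of $K$. The entropy inequality gives $-q\cdot v\le K_t(q,p)+\log{\rm E}_0e^{-v}$, so
$$
K_t(q,p^1)=K_t(q,p)-q\cdot v+\log{\rm E}_0e^v\le2K_t(q,p)+{\rm E}_0(e^v+e^{-v}-2).
$$
Thus $K(q,p^1)\lesssim K$, again by (19).

*Step 3: from $p^1$ to $q$.* The functions $u_j-v_j$ agree within each connected component of the forest with edge set $\mathcal E$. Hence $q$ and $p^1$ have the same conditional distribution on each component. Let $\bar g_j$ be the conditional mean of $g$ on the component of $j$, and let $G_j=\bar g_j-\bar g_{j_0}$. Then
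$$
g\cdot(q-p^1)=G\cdot(q-p^1).
$$
Moreover $|\bar g_{j_0}|\lesssim1$, and $G$ vanishes on the component $\mathcal C$ of $j_0$.

Put $\zeta_0=\xi/C_2$. A path from $j_0$ to $j\notin\mathcal C$ contains an edge outside $\mathcal E$. Jensen's inequality, (18) and (16) therefore give
$$
\int\sum_{j\notin\mathcal C}p_j^1e^{2\zeta_0|G_j|}\,d\nu\lesssim\sum_{e\notin\mathcal E}\max(m_e,\kappa)\lesssim\kappa+K .
$$
Apply the Fenchel inequality
$$
x(q_j-p^1_j)\le q_j\log(q_j/p_j^1)-q_j+p_j^1+p_j^1(e^x-1-x)
$$
with $x=\pm\zeta G_j$, where $0<\zeta\le\zeta_0$. Summing over $j$ and integrating, we get
$$
\Big|\int g\cdot(q-p^1)\,d\nu\Big|\lesssim K/\zeta+\zeta(\kappa+K).
$$
Take $\zeta=\zeta_0\{K/(\kappa+K)\}^{1/2}$ and add (20). This proves (15).

(d). In (15), take $\theta'=\theta+su$ and let $s\to0$. This gives $|\langle f-h,u\rangle|\lesssim\sqrt\kappa\,\|u\|$ for every $u\in\mathbb R^d$. The claim now follows from the identity
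$$
2\langle f,h+u\rangle-\|h+u\|^2=\|h\|^2+2\langle f-h,u\rangle-\|u\|^2 .
$$

(e). Smoothness follows from the nonsingularity of the normal equations. For $u\in V_a$, differentiate $\langle f-h,u\rangle_\theta=0$ in the direction $u$:
$$
\langle\partial_uh,u\rangle=\int{\rm E}_0[(g-{\rm E}_0g)(u-{\rm E}_0u)^2]\,d\nu .
$$
By (b), this is $O(\|u\|^2/\kappa)$. Since $h$ takes its values in $V_a$, its divergence is the sum of these quantities over a basis of $V_a$ that is orthonormal for $\langle\cdot,\cdot\rangle$. □

We record two consequences. First, when $\nu=H_n$, inequality (15) extends by continuity to $q=\widehat p$.

Second, let $f\in\mathcal F$ have bounded variation. For all $\theta,\theta'$ and $4r_n\le\delta\le1$,
$$
|\sigma^2(f;\theta,H_n)-\sigma^2(f;\theta',H)|\lesssim\delta+\delta^{-2}\Big\{\int|p_\theta-p_{\theta'}|\,dH_n+\sup_t|(H_n-H)[0,t]|\Big\}, \tag{21}
$$
where the constant also depends on the variation of $f$. Indeed, by (b) and (d) with $\kappa=\delta$, both suprema can be restricted to $|u|\lesssim1/\delta$ at a cost $O(\delta)$. For such $u$, the two objective functions differ by at most a constant times the second term in (21). Here we integrate by parts and use that $p_j(\cdot,\theta)$ is log-concave, so that its variation is at most 2.

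### 6.3. Likelihood and prior mass

The next lemma shows that the likelihood can be nearly maximized at a coefficient of controlled size, whatever the observed causes are.

**Lemma 3.** *On $\Omega_n$, for each $1\le R\le1/(4r_n)$ there is a $\theta^*$ with $|\theta^*|\lesssim R$ such that, whenever $|\theta-\theta^*|\le1/R$,*
$$
\Delta(\theta)\lesssim n/R\qquad\text{and}\qquad\|u\|_{\theta,H_n}^2\gtrsim R^{-5}|u|^2\quad\text{for all }u\in\mathbb R^d .
$$

**Proof.** Take $\tilde\theta$ with $\Delta(\tilde\theta)\le1$, and define $L_j$ and $\delta_j$ at $\tilde\theta$ as in the proof of Lemma 1. Label all the causes by nondecreasing slope, and let $b_s\ge0$, $s<k$, be the successive differences of the slopes. There are points $0\le x_1\le\dots\le x_{k-1}\le1$ such that the slope of $\max_l\lambda_l$ exceeds that of $\lambda_1$ by $\sum_sb_sI\{t>x_s\}$ almost everywhere. Hence
$$
L_j(t)=\delta_j+\sum_{s<j}b_s(x_s-t)_++\sum_{s\ge j}b_s(t-x_s)_+ .
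$$

Define $L_j^*$ by replacing $b_s$ with $\min(b_s,R)$ and $\delta_j$ with $\min(\delta_j,\log R)$. The differences $L^*_j-L_l^*$ are affine. Thus $p_j(\cdot,\theta^*)\propto e^{-L_j^*}$ for some $\theta^*$ with $|\theta^*|\lesssim R$.

We have $L_j^*\le L_j$ and $\sum_le^{-L_l}\ge1$. If $L_l^*(t)\ne L_l(t)$, then $L_l^*(t)$ is at least $\log R$, or at least $R|t-x_s|$ for some $s$. It follows that
$$
\log\frac{p_j(t,\tilde\theta)}{p_j(t,\theta^*)}\le\sum_l\big(e^{-L^*_l(t)}-e^{-L_l(t)}\big)\le k\Big(R^{-1}+\sum_se^{-R|t-x_s|}\Big).
$$
By (R1), $\Delta(\theta^*)\lesssim n/R$. This extends to the ball because $|\nabla\ell_n|\lesssim n$.

On an interval of length $1/R$ containing $x_s$, both $L_s^*$ and $L_{s+1}^*$ are at most $\log R+k$. Hence $p_sp_{s+1}\gtrsim R^{-2}$ there, for every $\theta$ in the ball. By (R2), the integral of $(u_{s+1}-u_s)^2$ over this interval is at least a constant times $R^{-3}$ times the squared norm of its coefficients. Summing over $s$ completes the proof. □

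Put $\mathcal R_n=-\log\int e^{-\Delta(\theta)}\pi(\theta)\,d\theta$. The Kullback–Leibler divergence of the posterior from the prior is nonnegative, which gives
$$
{\rm E}[\Delta(\theta)\mid{\rm data}]\le\mathcal R_n. \tag{22}
$$

**Lemma 4.** (a) *For every sequence $\theta_n$, $\ \Pr_{\theta_n}\{\Delta(\theta_n)>n^{2/5}\}\to0$.*

(b) *Under* (P1) *or* (P2), *on $\Omega_n$, the function $\log\pi$ has a Lipschitz constant free of $n$ and of the data. Moreover $\mathcal R_n\le\omega_n$ on $\Omega_n$, for a deterministic sequence $\omega_n=o(\sqrt n)$.*

**Proof.** (a) By Lemma 3 with $R=n^{2/3}$, the maximum of $\ell_n$ over a deterministic grid of $n^{O(1)}$ points is within $O(n^{1/3})$ of $\sup\ell_n$. Each ratio $e^{\ell_n(\theta)-\ell_n(\theta_n)}$ has expectation one. Markov's inequality and a union bound finish the proof.

(b) Under (P2), take $R=M\sqrt n$ with $M$ fixed, and integrate over the ball in Lemma 3. This gives
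$$
\mathcal R_n\le C\sqrt n/M+O(\log n)+o(\sqrt n)
$$
uniformly on $\Omega_n$, with $C$ free of $M$. As $M$ is arbitrary, the claim follows.

Under (P1), a shift of $\theta$ by $u$ multiplies each $p_jp_l$ by a factor $e^{O(|u|)}$. The same is then true of the determinant, which proves the Lipschitz property.

To bound the normalizing constant we adapt the argument of Dowty (2014) for binary regression. By the Cauchy–Binet formula, the square root of the determinant is at most a sum over sets of $d$ triples $(i,j,l)$. Each term is the absolute determinant of the $d$ linear forms $\theta\mapsto\lambda_j(T_i)-\lambda_l(T_i)$, multiplied by the corresponding factors
$$
(p_jp_l)^{1/2}\le\exp\{-|\lambda_j(T_i)-\lambda_l(T_i)|/2\}.
$$
Taking these linear forms as new variables shows that each nonzero term has integral at most $4^d$. The normalizing constant is thus $O(n^d)$.

With $R=n^{2/3}$, Lemma 3 now gives $\pi\ge n^{-O(1)}$ on the ball. Hence $\mathcal R_n\lesssim n^{1/3}$. □

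### 6.4. Proof of Theorem 1

It suffices to prove Theorems 1 and 2 along an arbitrary sequence $\theta_n$ of true values. Fix a sequence with $n^{2/5}\le\omega_n=o(\sqrt n)$, which for Theorem 2 also satisfies Lemma 4(b). We apply Lemma 2 with $\nu=H_n$ and
$$
\kappa=(n\omega_n)^{-1/3},\qquad\eta_n:=\frac1{\kappa\sqrt n}=\sqrt{\kappa\omega_n}=\Big(\frac{\omega_n^2}{n}\Big)^{1/6}\to0 .
$$
Put $N(f)^2=\int\sum_jf_j^2\,dH_n$ and $\sigma_n^2(f)=\sigma^2(f;\theta_n,H)$. Define
$$
\widehat X_n(f)=\sqrt n\int f\cdot(\widehat p-p_{\theta_n})\,dH_n .
$$

Choose $a$ with $\theta_n\in Q_a$, and let $h=h^a(\theta_n)$. By (9), (15) and Lemma 4(a), $\widehat X_n(f)=\widehat X_n(h)+O_p(\eta_n)$ uniformly over $f\in\mathcal F$. By (8), for $u\in\mathbb R^d$,
$$
\widehat X_n(u)=n^{-1/2}\sum_{i:D_i\ne0}\{u_{D_i}(T_i)-u(T_i)\cdot p_{\theta_n}(T_i)\}.
$$
Given $\mathcal T$, this is a sum of independent centered variables with total variance $\|u\|^2$. For $u=h$, the summands are $O(\eta_n)$. Lindeberg's theorem, Lemma 2(d) and (21) now give, for fixed $f\in\mathcal F$ of bounded variation and fixed $s\in\mathbb R$,
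$$
{\rm E}[e^{{\rm i}s\widehat X_n(f)}\mid\mathcal T]-e^{-s^2\sigma_n^2(f)/2}\to_p0 . \tag{23}
$$

For heavy $e$, the conditional variance of $\widehat X_n(u^{e,i})$ is $O(m_e)$. Also $\sum_em_e|h|_e^2\lesssim\|h\|^2\le N(f)^2$. By the Cauchy–Schwarz inequality,
$$
|\widehat X_n(f)|\le O_p(1)N(f)+o_p(1)\qquad\text{simultaneously for all }f\in\mathcal F. \tag{24}
$$

We pass to the CIFs. We have $dF_{\rm tr}=w\,dH$ with $w(t)=1/\Pr\{C\ge t\}$, a bounded monotone function. Likewise $d\widehat F_n=w_n\,dH_n$, where
$$
w_n(t)=n\{1-\widehat F_n(t-)\}\big/\#\{i:T_i\ge t\}
$$
converges to $w$ uniformly in probability. Let $f^{j,t}$ have $j$-th component $wI_{[0,t]}$ and all other components zero. By (24), uniformly in $t$,
$$
\sqrt n\{\widehat P_j(t)-P^{\theta_n}_j(t)\}=\int_0^tp_j(\cdot,\theta_n)\,d\{\sqrt n(\widehat F_n-F_{\rm tr})\}+\widehat X_n(f^{j,t})+o_p(1). \tag{25}
$$

The second term of (4) equals $\langle f^{j,t},\upsilon\rangle_{\theta_n,H}$, and $\langle f,\upsilon\rangle_{\theta_n,H}$ has variance $\sigma_n^2(f)$. These variances are bounded, so we may pass to subsequences along which the covariances on a given finite grid converge. By (23) and the Cramér–Wold device, the conditional law of $\widehat X_n(f^{j,t})$ on the grid merges with that of this Gaussian process.

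Discretizing time with mesh $\delta$ changes the first of these two processes by $O_p(\sqrt\delta)+o_p(1)$, by (24). It changes the second by $O_p(\sqrt\delta)$, because $\|\upsilon\|^2_{\theta_n,H}$ has the $\chi^2_d$ distribution. Hence the $d_{\rm BL}$ distance between their laws, the first taken conditionally on $\mathcal T$, tends to zero in probability.

The first term of (25) is a function of $\mathcal T$. The maps $b\mapsto\int_0^\cdot p_j(\cdot,\theta_n)\,db$ are Lipschitz in the supremum norm, with a common constant, by integration by parts. Theorem 1 now follows from (3). □

### 6.5. Proof of Theorem 2 and Corollary 1

Now let $\theta$ denote a posterior draw, and write ${\rm E}^*$ and $\Pr^*$ for posterior expectation and probability. The symbols $O_p$ and $o_p$ refer to the joint law of the data and the draw. Put
$$
X_n(f)=\sqrt n\int f\cdot(p_\theta-\widehat p)\,dH_n .
$$
We prove the analogues of (24) and (23) for $X_n$. For $u\in\mathbb R^d$, direct differentiation and (8) give
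$$
\partial_uX_n(f)=\sqrt n\,\langle f,u\rangle_\theta,\qquad\partial_u\ell_n=-\sqrt n\,X_n(u).
$$
By (9) and (15), for $\theta\in Q_a$ and $f\in\mathcal F$,
$$
|X_n(f)-X_n(h^a(\theta))|\lesssim\Delta(\theta)/\sqrt n+\sqrt{\kappa\Delta(\theta)}. \tag{26}
$$
By (22) and Lemma 4(b), the right-hand side has posterior mean $O(\eta_n)$.

The posterior log-density is Lipschitz. Integration by parts therefore gives, for every bounded smooth vector field $W$ with bounded divergence,
$$
{\rm E}^*X_n(W(\theta))=n^{-1/2}\,{\rm E}^*[\operatorname{div}W+W^{\rm t}\nabla\log\pi]. \tag{27}
$$
Fix a smooth function $\varphi\ge0$ with support in $(-1,1)^d$ whose translates $\varphi_a=\varphi(\cdot-a)$ satisfy $\sum_{a\in\mathbb Z^d}\varphi_a^2=1$.

*Equicontinuity.* Let $u=u^{e,i}$ be a basis vector of $V_a$, so that $|u|\lesssim1/\kappa$. Take $W=\varphi_a^2X_n(u)\,u$ in (27). Since $\varphi_a$ and $\log\pi$ have bounded gradients,
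$$
{\rm E}^*[\varphi_a^2X_n(u)^2]\lesssim m_e\Pr\nolimits^*(Q_a)+\eta_n{\rm E}^*[\varphi_a|X_n(u)|].
$$
By the Cauchy–Schwarz inequality, the left-hand side is then $\lesssim(m_e+\eta_n^2)\Pr^*(Q_a)$. Define
$$
U_n^2=\sum_a\varphi_a^2\sum_{e,i}\frac{X_n(u^{e,i})^2}{m_e+\eta_n^2},
$$
where the inner sum runs over the basis of $V_a$. Each point lies in at most $2^d$ cubes, so ${\rm E}^*U_n^2\lesssim1$.

For each $\theta$, choose $a$ with $\varphi_a(\theta)^2\ge2^{-d}$. Lemma 2(a),(b) give $|X_n(h^a)|\lesssim U_n\{N(f)+\eta_n\}$. With (26),
$$
|X_n(f)|\le O_p(1)N(f)+o_p(1)\qquad\text{simultaneously for all }f\in\mathcal F. \tag{28}
$$
Taking sign functions for $f$ in (24) and (28) shows that
$$
\int|p_\theta-p_{\theta_n}|\,dH_n=O_p(n^{-1/2}). \tag{29}
$$

*Normality.* Fix $f\in\mathcal F$ of bounded variation, and write $X=X_n(f)$. Apply (27) to the real and imaginary parts of
$$
W=e^{{\rm i}sX}\sum_a\varphi_a^2\,h^a .
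$$
By Lemma 2(b),(e), the field $\sum_a\varphi_a^2h^a$ and its divergence are $O(1/\kappa)$. The derivative of $X$ in the direction $h^a$ is $\sqrt n\,\|h^a\|^2_\theta$. Using (26) on the left-hand side of (27), we obtain
$$
{\rm E}^*[Xe^{{\rm i}sX}]={\rm i}s\,{\rm E}^*\Big[e^{{\rm i}sX}\sum_a\varphi_a^2\|h^a\|_\theta^2\Big]+O(\eta_n),
$$
uniformly in $s$.

The sum on the right is at most one. It equals $\sigma_n^2(f)+o_p(1)$ by Lemma 2(d), (21) and (29). Hence $\chi_n(s)={\rm E}^*e^{{\rm i}sX}$ satisfies
$$
|\chi_n'(s)+s\sigma_n^2(f)\chi_n(s)|\le(1+|s|)\,o_p(1),
$$
where the $o_p(1)$ term is free of $s$. Since $\chi_n(0)=1$, integration gives
$$
\chi_n(s)-e^{-s^2\sigma_n^2(f)/2}\to_p0 . \tag{30}
$$

*Conclusion.* Let $B_n=\sqrt n(F-\widehat F_n)$. By (28), uniformly in $t$,
$$
\sqrt n\{P_j(t)-\widehat P_j(t)\}=\int_0^tp_j(\cdot,\theta)\,dB_n+X_n(f^{j,t})+o_p(1). \tag{31}
$$
We show that $\theta$ may be replaced by $\theta_n$ in the integral. The function $q=p_j(\cdot,\theta)-p_j(\cdot,\theta_n)$ has variation at most 4. By (29), the Glivenko–Cantelli theorem and the lower bound on the density of $H$, we have $\int_0^1|q|\,dt\to_p0$. For any continuously differentiable $b$ with $b(0)=0$,
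$$
\sup_t\Big|\int_0^tq\,dB_n\Big|\le5\|B_n-b\|_\infty+\|b'\|_\infty\int_0^1|q|\,dt .
$$
By (5), for each $\delta>0$ the process $B_n$ is within $\delta$ of one of finitely many such functions $b$, with asymptotic probability at least $1-\delta$. The left-hand side is therefore $o_p(1)$.

After this replacement, the two terms of (31) are independent given the data. The first is handled by (5). The second is handled by (28) and (30), through the grid argument of Section 6.4. This proves (6). □

For Corollary 1, note that the laws of $Z_\theta$, $\theta\in\mathbb R^d$, form a tight family on $C[0,1]^k$. Indeed, an increment over $[s,t]$ is bounded by three times the oscillation of $B$ on $[s,t]$, plus a constant times $|t-s|^{1/2}\|\upsilon\|_{\theta,H}$.

Any limit point $Z$ is centered Gaussian, and its components sum to a copy of $B$. The function $x\mapsto\Pr\{\|Z\|_\infty\le x\}$ is positive and log-concave on $(0,\infty)$ (Borell, 1974), and it vanishes at zero. It is therefore continuous. Along a subsequence with $Z_{\theta_n}\to_dZ$, the posterior distribution function of $\sqrt n\|P-\widehat P\|_\infty$ converges uniformly to this function in probability. The sampling distribution function of $\sqrt n\|\widehat P-P^{\theta_n}\|_\infty$ converges uniformly to it as well. This proves the first assertion. The second follows in the same way, since the limit of $\Psi(Z_{\theta_n})$ is a nondegenerate centered normal variable. □

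### 6.6. Proof of Theorem 3 and Corollary 2

Under $\theta_n^\circ$, we have $1-p_j(t)\le k\max_{s<k}e^{-n^2|t-s/k|}$ for $t\in I_j$. Hence $\Gamma(P^{\theta_n^\circ})=O(n^{-2})$. With probability tending to one, every observed failure in $I_j$ is then of type $j$. On this event the supremum of the likelihood is one, and so $\Gamma(\widehat P)=0$.

Let $b_n=Mn^{1/(1+\gamma)}$, where $M$ is a large constant, and put
$$
E_n=\{\theta:\theta_{j+1,2}-\theta_{j2}\ge b_n\ \text{for all }j<k\}.
$$
Note that $|\theta|\ge b_n$ on $E_n$. We first show that $\Pr^*(E_n)\to0$ on $\Omega_n$, whatever the observed causes are.

Assume (P3). Since $p_j(t,\theta/2)$ is proportional to $p_j(t,\theta)^{1/2}$,
$$
\log\frac{p_j(t,\theta)}{p_j(t,\theta/2)}\le\log\sum_lp_l(t,\theta)^{1/2}\le\sum_{l<l'}e^{-|\lambda_l(t)-\lambda_{l'}(t)|/2}.
$$
On $E_n$, any two slopes differ by at least $b_n$. By (R1), $\ell_n(\theta)-\ell_n(\theta/2)\le Cn/b_n$, with $C$ free of $M$. Comparing the posterior density at $\theta$ and at $\theta/2$, we find
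$$
\Pr\nolimits^*(E_n)\le2^d\exp\{Cn/b_n-c_1b_n^\gamma+c_2\},
$$
which tends to zero if $M$ is large.

Assume (P4) instead. Lemma 3 with $R=\sqrt n$ gives $\mathcal R_n\le C\sqrt n$. For some $c_3>0$,
$$
\Pr\nolimits^*(E_n)\le e^{\mathcal R_n}\int_{|\theta|\ge b_n}\pi(\theta)\,d\theta\le\exp\{(C-c_3M)\sqrt n\},
$$
which again tends to zero if $M$ is large.

Fix such an $M$, and let $\theta\notin E_n$. For some $j<k$, the line $\lambda_{j+1}-\lambda_j$ has slope less than $b_n$. If this line is nonpositive at $j/k$, it is at most $1$ on $(j/k,\,j/k+1/b_n]$, and $1-p_{j+1}\ge1/4$ there. Otherwise it is at least $-1$ on $(j/k-1/b_n,\,j/k]$, and $1-p_j\ge1/4$ there. Consequently
$$
\Gamma(P)=\sum_j\int_{I_j}(1-p_j)\,dF\ge\tfrac14\min_JF(J),
$$
where $J$ ranges over $2k-2$ deterministic intervals of length $1/b_n$.

By (3), (5) and the continuity of $B$, we have $F(J)=F_{\rm tr}(J)+o_p(n^{-1/2})$. By (B), $F_{\rm tr}(J)\gtrsim1/b_n\ge1/(M\sqrt n)$. This proves (7).

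Thus $\sqrt n\,\Gamma(\widehat P-P^{\theta_n^\circ})\to_p0$, whereas the posterior of $\sqrt n\,\Gamma(P-\widehat P)$ stays away from zero. Since $\Gamma$ is Lipschitz, Theorem 1 shows that (6) fails. □

For Corollary 2, let $\sigma_0^2=\operatorname{var}B(1)$, and let $\Phi$ be the standard normal distribution function. Since $\Psi_0(P)=F(1)-\Gamma(P)$, (5) and (7) give
$$
\widehat\psi_n\le\widehat F_n(1)+n^{-1/2}\{\sigma_0\Phi^{-1}(\beta)+o_p(1)\}-c\,n^{-1/(1+\gamma)} .
$$
The true value is $F_{\rm tr}(1)+O(n^{-2})$. By (3), the limit superior of the coverage is at most $\Phi(\Phi^{-1}(\beta)-c/\sigma_0)<\beta$ if $\gamma=1$, and it is zero if $\gamma>1$. □

## 7. Concluding remarks

At a fixed parameter value, all positive continuous prior densities for $\theta$ lead to the same limit. Under (A)–(C), uniformity tells them apart. The Jeffreys prior proposed by DBH gives uniformly valid credible bands for the CIFs, and so do Cauchy and Student priors. No fixed log-concave prior with full support satisfies the uniform BvM theorem.

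The proof of Theorem 2 uses the prior only through the two properties in Lemma 4(b). It therefore applies to any other prior that has them, including priors that depend on $n$ or on the failure times.

Our results are uniform in $\theta$ only, and they concern absolute errors on the $n^{-1/2}$ scale. They do not describe the relative error in the CIF of a very rare cause. The proofs also use a bounded scalar regressor. They cover neither the Weibull version of the model, in which $t$ is replaced by $\log t$, nor models with covariates. With covariates the dominant causes no longer form a chain, and a substitute for Lemma 1 would be needed.
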